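# Limits on the efficiency of evidence estimation with un-normalised likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the evidence for a $d$-parameter exponential family on a finite space, when the normalising constant is known at one parameter value. For the auxiliary variable importance samplers of Everitt et al (2017) we prove a finite-sample lower bound on the variance. It holds for every proposal and every annealing path traversed by Gibbs updates. For a regular model with $n$ sites and no annealing, the relative variance from $N$ simulations is at least of order $n^d/N$.

We then consider all methods that learn about the base measure only through exact simulation, in the large data limit where $d$ is fixed and the log-likelihood becomes quadratic. Among importance samplers with independent unbiased weights, annealing is exactly optimal. The smallest relative variance is $\mu_d^2/N$, where $\mu_d$ is the mean length of a standard normal vector in $\mathbb R^d$. In the local asymptotic minimax sense, allowing bias, adaptation and the pooling of simulations improves on this by a factor of at most $3+2\sqrt2$. The best possible factor tends to $2+\sqrt3$ as $d\to\infty$.

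## 1 Introduction

Markov random fields and exponential random graph models have likelihoods with an intractable normalising constant (INC). Everitt et al (2017) estimate the evidence for such models by importance sampling (IS) with random weights, building on Møller et al (2006) and Murray et al (2006). Their single auxiliary variable method (SAVIS) simulates data at each proposed parameter value. Their multiple auxiliary variable method (MAVIS) also anneals these data towards a reference value of the parameter. They measure cost by the amount of simulation, and find that biased weights are sometimes preferable. This raises three questions:

1. How much can be gained by tuning the proposal, the number of auxiliary points and the annealing path?
2. Is some other unbiased weight better than the annealed one?
3. How much can be gained by giving up unbiasedness?

We address these questions for exponential families on finite spaces, with exact simulation available and the INC known at the reference value.

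- For the first, we give a finite-sample bound (Proposition 1). In regular models it shows that no tuning keeps the variance of SAVIS bounded as the data set grows. In the Gaussian limit, with the posterior as proposal and a fixed number of auxiliary points, the tail index of the SAVIS weights is the golden ratio (Proposition 2).
- For the second, the answer is no, in the large data limit and among independent weights that are unbiased for every base measure (Proposition 3).
- For the third, in the same limit, the local asymptotic minimax risk over base measures is $\{(2-\sqrt3)d+O(\sqrt d)\}/N$ (Proposition 4). The best MAVIS has risk $\{d+O(1)\}/N$.

### 1.1 Evidence estimation with random weights

Let $\mathcal Y$ be finite, let $h>0$ be a base measure on it, and let
$$
f(u|\theta)=\frac{\gamma(u|\theta)}{Z(\theta)},\qquad \gamma(u|\theta)=h(u)e^{\theta\cdot S(u)},\qquad \theta\in\mathbb R^d .
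$$
We observe $y$, and $\theta$ has prior density $p$. We take $Z(\hat\theta)$ as known at a reference value $\hat\theta$. Estimating the evidence $p(y)$ is then equivalent to estimating the Occam factor $\Omega=p(y)/f(y|\hat\theta)$.

Fix an invertible matrix $A$, and put $\theta=\hat\theta+At$ and $X(u)=A^T\{S(u)-S(y)\}$. Write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments under $f(\cdot|\hat\theta+At)$. The function
$$
\psi(t)=\log\mathbb E_0e^{t\cdot X}=\log\frac{f(y|\hat\theta)}{f(y|\hat\theta+At)}
$$
is both a cumulant generating function and a negative log-likelihood. If $\rho$ is the prior density of $t$, then $\Omega=\int\rho e^{-\psi}$ and the posterior density is $\pi=\rho e^{-\psi}/\Omega$.

A random weight importance sampler draws $t$ from a density $q$ that is positive wherever $\rho$ is. It then computes an unbiased estimate $L_t$ of $e^{-\psi(t)}$. The estimate of $\Omega$ is the average of $P$ independent copies of $\rho(t)L_t/q(t)$. Define
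$$
W=\frac{\rho(t)L_t}{\Omega\,q(t)},\qquad s(t)=e^{2\psi(t)}\,\mathbb EL_t^2 .
$$
Then $\mathbb EW=1$ and, by the Cauchy–Schwarz inequality,
$$
\mathbb EW^2=\int\frac{\pi^2s}{q}\ge\Big(\int\pi\sqrt s\Big)^2. \tag{1}
$$

Let $m(t)$ be the expected number of exact simulations used for $L_t$, and suppose that $\bar m=\int mq$ is finite. With an expected total of $N=P\bar m$ simulations, the relative variance is $\mathcal V/N$, where $\mathcal V=\bar m\,\mathrm{Var}\,W$. Since $\int\pi^2/q\ge1$,
$$
\mathcal V\ge\int mq\int\frac{\pi^2(s-1)}{q}\ge\Big(\int\pi\sqrt{m(s-1)}\Big)^2. \tag{2}
$$

### 1.2 The large data limit

The asymptotic results concern a sequence of problems indexed by $n$, with $d$ fixed. We usually suppress the index, and we use two assumptions.

**A1** (Quadratic log-likelihood) For every $t$, $\psi_n(t)\to|t|^2/2$.

**A2** (Locally flat prior) The ratio $\rho_n(t)/\rho_n(0)$ tends to 1 for every $t$, and is bounded uniformly in $t$ and large $n$.

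We call the sequence *regular* if the following hold:

- $\hat\theta_n$ is the maximum likelihood estimate and converges to some $\theta_0$;
- $n^{-1}\nabla^2\log Z_n$ converges uniformly near $\theta_0$ to a continuous positive definite limit $\mathcal I$;
- the prior is fixed and bounded, and is continuous and positive at $\theta_0$.

Taylor's theorem then gives A1 and A2 with $A_n=\{n\mathcal I(\theta_0)\}^{-1/2}$. The basic example is $n$ independent observations from a minimal exponential family.

Throughout, $\xi\sim\mathcal N(0,I_d)$ has density $\varphi$, and $\mu_d=\mathbb E|\xi|$. Since $\mathrm{Var}|\xi|\le1$, we have $d-1\le\mu_d^2\le d$.

### 1.3 Earlier work

Tran et al (2013) optimise the cost of random weight IS when the noise is log-normal, with a variance that does not depend on $\theta$. With an INC the noise is governed by the same function $\psi$ as the posterior, and our results come from this link. Chatterjee and Diaconis (2018) and Block and Shetty (2026) study the sample size needed by IS for a given target and proposal. Wolpert and Schmidler (2012) found stable limits for the harmonic mean estimator, and Proposition 2(a) is in the same spirit.

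More is known about a single ratio of normalising constants. Gelman and Meng (1998) optimise the path in path sampling, and Guo et al (2025) analyse the complexity of annealed IS. Kolmogorov (2018) and Guo et al (2026) give worst-case lower bounds for one-parameter Gibbs families. Kong et al (2003) treat the base measure as the unknown parameter, and we adopt their formulation in section 3. Within it, Micaletto (2026) proves a local minimax bound, sharp up to constants, for a ratio estimated from a fixed design. That is the closest result we know to Proposition 4. Here the target is an integral over a continuum of ratios, the design may be adaptive, and we identify the leading constant.

Our tools are classical. They are the information inequalities of Hammersley (1950), Chapman and Robbins (1951) and Wolfowitz (1947), the van Trees inequality, and the duality argument of Elfving (1952). Perturbing the law of a path in order to bound its fluctuations, as we do for Proposition 1, is also a familiar idea in stochastic thermodynamics (Dechant and Sasa 2020).

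Section 2 treats SAVIS and MAVIS, section 3 treats general methods, and section 4 concludes. The proofs are in the appendices.

## 2 Auxiliary variable approaches

### 2.1 A bound for every annealing path

In this section $\mathcal Y$ is a product over sites. For each $\theta=\hat\theta+At$, choose any positive functions $\gamma_1,\dots,\gamma_k$ on $\mathcal Y$ and any $k$ blocks of sites. The functions need not belong to the exponential family. Put $\gamma_0=\gamma(\cdot|\theta)$ and $\gamma_{k+1}=\gamma(\cdot|\hat\theta)$.

Draw $u_0\sim f(\cdot|\theta)$. Obtain $u_j$ from $u_{j-1}$ by a Gibbs update of the $j$th block with respect to $\gamma_j$. By Neal (2001),
$$
V=\prod_{j=0}^k\frac{\gamma_{j+1}(u_j)}{\gamma_j(u_j)}
$$
is unbiased for the ratio of the normalising constants of $\gamma_{k+1}$ and $\gamma_0$. Let $L_t$ be the average of $M(t)$ independent copies of $V\gamma(y|\theta)/\gamma(y|\hat\theta)$, so that $m=M$. The case $k=0$ is SAVIS. MAVIS with Gibbs sweeps is obtained by holding $\gamma_j$ fixed during each sweep.

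For $\lambda\in\mathbb R^d$, let $o_j(\lambda)$ be the largest change in $\lambda\cdot X$ that can result from altering the $j$th block. We measure the amount of annealing by a positive semidefinite matrix $B$ such that, for all $t$ and $\lambda$,
$$
\frac14\sum_{j=1}^ko_j(\lambda)^2\le\lambda^TB\lambda .
$$

**Proposition 1 (Reflection bound).** *For every proposal $q$ and every choice of the $\gamma_j$, the following hold.*

*(a) For every allocation $M(\cdot)$, we have $\mathcal V\ge(J-1)_+^2$, where*
$$
J=\frac1\Omega\int\sqrt{\rho(t)\rho(-t)}\;e^{-t^TBt/2}\,dt .
$$

*(b) If $M\equiv1$, A1 and A2 hold, and $B_n\to B$, then*
$$
\liminf_n\mathbb EW^2\ge\det(I+B^{-1}).
$$
*The right side is read as $\infty$ when $B$ is singular.*

Part (a) involves no asymptotics. The likelihood enters only through $\Omega$, because the growth of the noise at $t$ and $-t$ cancels the decay of the likelihood at these two points.

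### 2.2 Application to large data sets

For SAVIS with a $\mathcal N(0,\tau^2I)$ prior, we may take $B=0$, and then
$$
J^2=\Omega^{-2}\exp(-|\hat\theta|^2/\tau^2).
$$
For comparison, if $\hat\theta$ maximises the likelihood, then sampling from the prior with exact weights has $\mathbb EW^2\le\Omega^{-1}$.

Now take a regular sequence in which altering one site changes $S$ by at most a constant $b$ in Euclidean norm. With $k$ single-site updates we may take $B=kb^2A^TA/4$, so
$$
J=\frac1\Omega\int\sqrt{p(\hat\theta+\delta)p(\hat\theta-\delta)}\;e^{-kb^2|\delta|^2/8}\,d\delta .
$$
By Lemma 1 in appendix A, $\Omega$ is of order $n^{-d/2}$. Restricting the integral to a ball with radius a small multiple of $(1+k)^{-1/2}$ gives, for some $c>0$ and all large $n$,
$$
J^2\ge c\Big(\frac n{1+k}\Big)^d. \tag{3}
$$
Bounded $\mathcal V$ therefore requires a positive fraction of a sweep, whatever the path. For SAVIS, where the bound $b$ is not needed, $\mathcal V$ is at least of order $n^d$ however many auxiliary points are used.

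The same obstruction affects the Markov chain methods on which SAVIS and MAVIS are based.

**Corollary 1.** *Use $L_t$, with constant $M$, in a pseudo-marginal Metropolis–Hastings chain with any proposal density. Let $F(t)\in\{-1,1\}$ have posterior mean zero. Then the asymptotic variance of the stationary average of $F$ is at least $J^2/M-1$.*

For the algorithm of Møller et al (2006) with auxiliary density $f(\cdot|\hat\theta)$, this bound is of order $n^d$ in regular models.

### 2.3 Typical errors and biased weights

A large variance can be caused by very rare events, so we also examine the typical error. Under A1 and A2, with $q$ and $M$ fixed, Lemma 1 shows that the SAVIS weight converges in law to
$$
W=\frac{\varphi(t)}{q(t)}\,\frac1M\sum_{i=1}^Me^{-t\cdot\xi_i-|t|^2/2}. \tag{4}
$$
Here $t\sim q$, and the $\xi_i$ are independent standard normal vectors.

**Proposition 2 (SAVIS in the Gaussian limit).** *Consider the weight (4).*

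*(a) Fix $M$ and take $q=\mathcal N(0,\sigma^2I)$. Let $\alpha\in(1,2)$ be the positive root of $\sigma^2\alpha^2-(2\sigma^2-1)\alpha-1=0$. If $\overline W_P$ is the average of $P$ independent weights, then*
$$
P^{1-1/\alpha}(\log P)^{(1-d/2)/\alpha}\,(\overline W_P-1)
$$
*converges in law to a non-degenerate $\alpha$-stable variable.*

*(b) Take $M=1$. Allow any density $q$, which may vanish, and any trimmed weight $\chi W$, where $\chi\in[0,1]$ is a function of $(t,\xi_1)$. The infimum of the mean squared error of the average of $P$ such weights is of exact order $(\log P)^d/P$.*

Everitt et al (2017) match their Gaussian proposal to the posterior variance, which corresponds to $\sigma=1$. Then $\alpha=(1+\sqrt5)/2$, and up to logarithms the error decays as $P^{-0.38\ldots}$. A wider proposal improves the exponent but never brings it to $1/2$.

Part (b) includes the truncation of weights (Ionides 2008). Every untrimmed weight (4) with $q>0$ has infinite variance, by (1), so a small bias is a real improvement here. No trimming recovers the rate $1/P$.

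## 3 General simulation-based approaches

### 3.1 Estimation by simulation alone

A method that can use $h$ freely can compute $\Omega$ by summation, so a general lower bound must restrict the information available. Following Kong et al (2003), we replace $h$ by $he^g$, where $g:\mathcal Y\to\mathbb R$ is unknown.

A method may depend on $h$, $S$, $y$, $\hat\theta$ and the prior. It learns about $g$ only by calling a simulator, which returns an exact draw from the perturbed model at a requested parameter value. These values may be chosen adaptively and at random, anywhere in $\mathbb R^d$. The perturbed quantities are
$$
e^{-\psi^g(t)}=e^{-\psi(t)}\frac{\mathbb E_0e^g}{\mathbb E_te^g},\qquad \Omega^g=\int\rho e^{-\psi^g}. \tag{5}
$$
We write $\mathbb E^g$ for expectation in the perturbed model. Moments without a superscript are taken at $g=0$.

### 3.2 Unbiased weights

Call $L_t$ *simulation-unbiased* if $\mathbb E^gL_t=e^{-\psi^g(t)}$ for every $g$. It may take negative values. Its number of calls may be random, subject to a finite bound that can depend on $t$ and $n$.

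The main example is MAVIS with $m-1$ equally spaced intermediate distributions and exact draws. Let $X_j$ be drawn independently at $t(1-j/m)$ for $j=0,\dots,m-1$, and put
$$
L_t=\exp\Big(-\frac tm\cdot\sum_{j=0}^{m-1}X_j\Big).
$$
The first two moments are telescoping products. They show that $L_t$ is simulation-unbiased and that
$$
\log s(t)=\psi(t)-\psi(t-t/m)+\psi(-t/m). \tag{6}
$$

**Proposition 3 (Optimality of annealing).** *Assume A1 and A2. Consider any sequence of importance samplers with simulation-unbiased weights and arbitrary proposals.*

*(a) Suppose that, for some $R_n\to\infty$, at most $m_0$ calls are made whenever $|t|\le R_n$. Then*
$$
\liminf_n\mathbb EW^2\ge\Big(\frac{m_0}{m_0-1}\Big)^d,
$$
*where the right side is $\infty$ for $m_0=1$.*

*(b) Whatever the number of calls, $\liminf_n\mathcal V\ge\mu_d^2$.*

*(c) Each bound is attained in the limit by MAVIS with exact draws, with a suitable proposal and a number of steps that depends on $t$. In (a), for $m_0\ge2$, this can be done with $\bar m\to m_0$.*

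One simulation per particle therefore never gives bounded variance, wherever it is drawn and however it is used. Two give a second moment of $2^d$ at best. A second moment that is bounded in $d$ requires of order $d$ simulations per particle.

### 3.3 Arbitrary estimators

We now allow any estimator $\widehat\Omega$ based on at most $N$ calls. This includes biased weights, bridge estimators, resampling and the sharing of simulations between particles. The local asymptotic minimax risk is
$$
\mathcal R_n=\lim_{c\to\infty}\liminf_{N\to\infty}\ \inf_{\widehat\Omega}\ \sup_{\|g\|_\infty\le c/\sqrt N}N\,\mathbb E^g\Big(\frac{\widehat\Omega}{\Omega^g}-1\Big)^2 .
$$
It is on the same scale as $\mathcal V$.

**Proposition 4 (The gain from arbitrary estimators).** *Assume A1 and A2. There is an absolute constant $C$ such that, for every $d$,*
$$
\liminf_n\mathcal R_n\ge\max\Big\{(\sqrt2-1)^2\mu_d^2,\ (2-\sqrt3)d-C\sqrt d\Big\}
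$$
*and*
$$
\limsup_n\mathcal R_n\le(2-\sqrt3)d .
$$

The ratio of the optimal MAVIS constant $\mu_d^2$ to any limit point of $\mathcal R_n$ is thus at most $3+2\sqrt2$. It tends to $2+\sqrt3\approx3.73$ as $d\to\infty$.

### 3.4 Discussion

The proof of Proposition 4 suggests where the extra factor comes from. To first order, MAVIS uses each draw only through the linear statistic $t\cdot X$. The spread of the draw about its mean carries further information about the curvature of $\psi$. The constant $2-\sqrt3$ arises from the best combination of the two.

The limits in Proposition 4 are taken first in $N$, then in $n$, and then in $d$. The design that attains the upper bound depends on $h$, and we have not determined how large $N$ must be for the gain to appear.

The perturbations $g$ destroy any product or Markov structure in the model. Methods that rely on such structure, including data point tempering, are outside the scope of this section and may do better. Proposition 1 has no corresponding restriction, since the $\gamma_j$ may use any knowledge of the model.

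## 4 Conclusions

With exact simulation and a known reference constant, SAVIS and MAVIS behave very differently for large data sets. In regular models the variance of SAVIS grows at least as $n^d$ under every tuning. Under A1 and A2, suitably tuned MAVIS is optimal among samplers with simulation-unbiased weights. No method based on simulation alone improves on it, in local asymptotic minimax risk, by more than a factor of $3+2\sqrt2$.

These conclusions concern the stage of the computation that follows the estimation of $Z(\hat\theta)$, and that preliminary estimate can itself be the larger cost. They also leave open what can be saved by replacing exact draws with short Markov chain runs.

## A Consequences of the assumptions

**Lemma 1.** *Under A1 and A2:*

*(i) $\psi_n(t)\to|t|^2/2$ locally uniformly, and $\psi_n(t)\ge|t|-C$ for all $t$ and all large $n$.*

*(ii) If $t_n\to t$, the law of $X$ under $\mathbb E_{t_n}$ converges to $\mathcal N(t,I)$, together with all its moments.*

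*(iii) $\Omega_n\sim\rho_n(0)/\varphi(0)$ and $\pi_n\to\varphi$ pointwise. Also $\pi_n\le Ce^{-\psi_n}$ for large $n$.*

*(iv) If $G$ is continuous and is constant outside a ball, then $\sup_t|\mathbb E_tG(X)-\mathbb EG(t+\xi)|\to0$.*

*Proof.* Pointwise convergence of finite convex functions is locally uniform. Given $r>0$, we thus have $\psi_n\ge r^2/4$ on the sphere of radius $r$ for large $n$. Convexity and $\psi_n(0)=0$ give
$$
\psi_n(t)\ge r|t|/4\qquad(|t|\ge r). \tag{7}
$$
Taking $r=4$ proves (i).

For (ii), the cumulant generating function $\psi_n(t_n+\lambda)-\psi_n(t_n)$ tends to $\lambda\cdot t+|\lambda|^2/2$ for every $\lambda$. Part (iii) follows from (i), A2 and dominated convergence.

For (iv), subtract a constant so that $G$ vanishes outside a ball of radius $R$. It suffices to treat subsequences along which $t_n$ converges or $|t_n|\to\infty$. The first case follows from (ii). In the second, the Gaussian expectation tends to zero. So does
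$$
\mathbb P_{t_n}(|X|\le R)\le e^{R|t_n|-\psi_n(t_n)},
$$
by (7) with $r=4R+4$. ∎

## B Proof of the reflection bound

*Proof of Proposition 1.* Let $s_1(t)=\mathbb EV^2/(\mathbb EV)^2$. We first show that, for every $\lambda$,
$$
\log s_1(t)\ge2\psi(-\lambda)+\psi(t)-\psi(t-2\lambda)-\lambda^TB\lambda. \tag{8}
$$

Multiply each of $\gamma_0,\dots,\gamma_{k+1}$ by $e^{-\lambda\cdot X}$. This changes the law of the path, but leaves $V$ unchanged as a function of the path. Let $\Lambda$ be the density of the new law with respect to the old. Unbiasedness for the modified sequence gives
$$
\mathbb E[V\Lambda]=\mathbb E[V]\exp\{\psi(-\lambda)-\psi(t-\lambda)+\psi(t)\}. \tag{9}
$$
Because the moves are Gibbs updates,
$$
\Lambda=\frac{e^{-\lambda\cdot X(u_0)}}{\mathbb E_te^{-\lambda\cdot X}}\prod_{j=1}^k\frac{e^{-\lambda\cdot X(u_j)}}{\mathbb E[e^{-\lambda\cdot X(u_j)}\mid u_{j-1}]} .
$$
Let $K$ be the cumulant generating function of $-\lambda\cdot X(u_j)$ given $u_{j-1}$. The $j$th factor in the product has conditional second moment $\exp\{K(2)-2K(1)+K(0)\}$. The variable has conditional range at most $o_j(\lambda)$, so $K''\le o_j(\lambda)^2/4$. The same bound then holds for the second difference. Successive conditioning yields
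$$
\mathbb E\Lambda^2\le\exp\{\psi(t-2\lambda)-2\psi(t-\lambda)+\psi(t)+\lambda^TB\lambda\}.
$$
Together with (9) and $(\mathbb E[V\Lambda])^2\le\mathbb EV^2\,\mathbb E\Lambda^2$, this proves (8).

For (a), take $\lambda=t$. This gives
$$
\pi(t)\sqrt{s_1(t)}\ge\Omega^{-1}\rho(t)\,e^{\{\psi(-t)-\psi(t)\}/2}\,e^{-t^TBt/2}.
$$
Average over $t$ and $-t$, and apply the inequality of arithmetic and geometric means. The terms in $\psi$ cancel, so
$$
\int\pi\sqrt{s_1}\ge J. \tag{10}
$$
Since $M(s-1)=s_1-1$ and $\sqrt{s_1-1}\ge\sqrt{s_1}-1$, part (a) follows from (2).

For (b), take $\lambda=(I+B)^{-1}t$. The right side of (8) tends to
$$
2\lambda\cdot t-\lambda^T(I+B)\lambda=t^T(I+B)^{-1}t .
$$
By (1) and Fatou's lemma,
$$
\liminf_n\mathbb EW^2\ge\Big(\int\varphi(t)e^{t^T(I+B)^{-1}t/2}\,dt\Big)^2=\det(I+B^{-1}).\qquad∎
$$

*Proof of Corollary 1.* We bound the asymptotic variance by a mean holding time, a standard device for these chains (see Andrieu and Vihola 2015).

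The state is $(t,v)$, with $v=e^{\psi(t)}L_t$. If $Q_t$ is the sampling law of $v$, the stationary law is $\pi(t)\,v\,Q_t(dv)\,dt$. Put $\bar q(t)=\int\pi(t')q(t|t')\,dt'$, which is a probability density. Bounding the acceptance probability by the Hastings ratio shows that the probability $a$ of accepting a move from $(t,v)$ is at most $\bar q(t)/\{\pi(t)v\}$. Using $s\ge s_1/M$ and (10), we obtain at stationarity
$$
\mathbb E[1/a]\ge\int\pi^2s/\bar q\ge J^2/M .
$$

For a reversible chain with Dirichlet form $\mathcal E$, the asymptotic variance of a centred function $F$ is
$$
\sup_{G\in L^2}\{4\mathbb E[FG]-2\mathcal E(G)\}-\mathbb EF^2
$$
(Caracciolo et al 1990). Reversibility gives $\mathcal E(G)\le2\mathbb E[aG^2]$. Choosing $G=\frac12F\min(1/a,c)$ shows that the asymptotic variance is at least $\mathbb E\min(1/a,c)-1$. Let $c\to\infty$. ∎

## C Proof of the limiting results for SAVIS

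*Proof of Proposition 2(a).* Write $W=M^{-1}\sum_iw_i$ and $t=\sigma\zeta$, with $\zeta$ standard normal. Then
$$
\log w_i=d\log\sigma-\tfrac12\{(2\sigma^2-1)|\zeta|^2+2\sigma\,\zeta\cdot\xi_i\}.
$$
Diagonalising the quadratic form shows that $w_i$ has the law of $\sigma^de^{aQ/2}e^{-bQ'/2}$. Here $Q$ and $Q'$ are independent chi-squared variables with $d$ degrees of freedom, and $a>0>-b$ are the roots of
$$
x^2+(2\sigma^2-1)x-\sigma^2=0 .
$$
Thus $\alpha=1/a$. The polynomial defining $\alpha$ equals $-\sigma^2$ at 1 and equals 1 at 2, so $1<\alpha<2$.

Multiplication by an independent, bounded, positive variable changes a regularly varying tail by an asymptotically constant factor (Breiman 1965). Hence
$$
\mathbb P(w_i>x)\sim c\,x^{-\alpha}(\log x)^{d/2-1}.
$$

For $i\ne j$, the same calculation applies to $\sqrt{w_iw_j}$, with the constant term of the quadratic replaced by $-\sigma^2/2$. Its positive root is then smaller than $a$. Therefore $\mathbb P(w_i>\epsilon x,\,w_j>\epsilon x)=o\{\mathbb P(w_1>x)\}$ for every $\epsilon>0$.

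If $\sum_iw_i>x$, then one term exceeds $(1-\epsilon)x$ or two terms exceed $\epsilon x/M$. With the Bonferroni inequality for the lower bound, this gives $\mathbb P(\sum_iw_i>x)\sim M\,\mathbb P(w_1>x)$.

A non-negative variable with a regularly varying tail of index $\alpha\in(1,2)$ lies in the domain of attraction of an $\alpha$-stable law. The sum is centred at its mean and scaled by $a_P$, where $P\,\mathbb P(W>a_P)\to1$ (Feller 1971, section XVII.5). Here $a_P\sim c'\{P(\log P)^{d/2-1}\}^{1/\alpha}$, which proves the claim. ∎

*Proof of Proposition 2(b).* Regard $\chi$ as a function of $t$ and $x=t+\xi_1$, and set it to zero where $q(t)=0$. Put $r(t)=1-\mathbb E\chi(t,\xi)$. Gaussian changes of measure show that the absolute bias is $\beta=\int\varphi r$, and that
$$
\mathbb E(\chi W)^2=\varphi(0)^2\int\frac{\mathbb E\chi(t,\xi-t)^2}{q(t)}\,dt\ge\varphi(0)^2\Big(\int\mathbb E\chi(t,\xi-t)\,dt\Big)^2. \tag{11}
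$$

For the upper bound, let $q$ be uniform on $\{|t|^2\le2\log P\}$, with $\chi=1$ there. The second moment is $O((\log P)^d)$, and the squared bias is $o(1/P)$.

For the lower bound we may assume $\beta\le P^{-1/3}$, since otherwise the squared bias is already too large. Let $U$ be the ball $\{|t|^2\le\frac29\log P\}$, with volume $|U|$. A change of measure and Cauchy–Schwarz give
$$
1-\mathbb E\chi(t,\xi-t)\le\sqrt{r(t)}\,e^{|t|^2/2}.
$$
A second application of Cauchy–Schwarz gives
$$
\int_U\sqrt{r(t)}\,e^{|t|^2/2}\,dt\le\Big(\frac\beta{\varphi(0)}\int_Ue^{3|t|^2/2}\,dt\Big)^{1/2}\le\Big(\frac{|U|}{\varphi(0)}\Big)^{1/2}.
$$
The last integral in (11) is therefore at least $|U|/2$ for large $P$. Since $\mathbb E(\chi W)\le1$, the variance of $\chi W$ is at least a constant multiple of $(\log P)^d$. ∎

## D Proof of the optimality of annealing

We use two facts about an $\ell$-Lipschitz function $G$. Both hold for every $\tau\in\mathbb R^d$:
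$$
\mathrm{Var}\,G(\tau+\xi)\le\ell^2,\qquad\frac{\mathbb Ee^{2G(\tau+\xi)}}{(\mathbb Ee^{G(\tau+\xi)})^2}\le e^{\ell^2}. \tag{12}
$$
The first is the Gaussian Poincaré inequality. The second comes from Herbst's argument (Ledoux 2001, chapter 5). The Gaussian logarithmic Sobolev inequality gives $\frac{d}{dr}\{r^{-1}\log\mathbb Ee^{rG}\}\le\ell^2/2$, and we integrate this over $[1,2]$.

For $\lambda\in\mathbb R^d$ and $R>0$, let $G_R(x)$ be $-\lambda\cdot x$ clipped to the interval with endpoints $\pm|\lambda|(R-|x|)_+$. This function is $|\lambda|$-Lipschitz and compactly supported. It satisfies $|G_R(x)|\le|\lambda\cdot x|$, and tends to $-\lambda\cdot x$ as $R\to\infty$. Put $g=G_R(X)$.

*Proof of Proposition 3(a).* Fix $t$, and take $n$ large enough that $|t|\le R_n$. A call at $\tau$ that returns $u$ contributes the factor $e^{g(u)}/\mathbb E_\tau e^g$ to the likelihood ratio between the perturbed and unperturbed runs. By successive conditioning, this ratio has second moment at most $\kappa_n^{m_0}$, where
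$$
\kappa_n=\sup_\tau\frac{\mathbb E_\tau e^{2g}}{(\mathbb E_\tau e^g)^2}\ge1 .
$$
Unbiasedness, (5) and Cauchy–Schwarz give
$$
s(t)\ge\Big(\frac{\mathbb E_0e^g}{\mathbb E_te^g}\Big)^2\kappa_n^{-m_0}.
$$
By Lemma 1(iv) and (12), $\limsup_n\kappa_n\le e^{|\lambda|^2}$. Letting $n\to\infty$ and then $R\to\infty$, we obtain
$$
\liminf_ns(t)\ge\exp(2\lambda\cdot t-m_0|\lambda|^2).
$$
Choose $\lambda=t/m_0$. By (1) and Fatou's lemma,
$$
\liminf_n\mathbb EW^2\ge\Big(\int\varphi(t)e^{|t|^2/(2m_0)}\,dt\Big)^2=(1-1/m_0)^{-d}.\qquad∎
$$

*Proof of Proposition 3(b).* Fix $t\ne0$ and take $\lambda=t/|t|$. For the family $\epsilon g$, the score of the run at $\epsilon=0$ is
$$
T=\sum_i\{g(u_i)-\mathbb E_{\tau_i}g\},
$$
where the $i$th call is made at $\tau_i$ and returns $u_i$. This is a martingale evaluated at a bounded stopping time. Hence $\mathbb ET=0$ and $\mathbb ET^2\le m(t)v_n$, where $v_n=\sup_\tau\mathrm{Var}_\tau g$.

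Both $g$ and the number of calls are bounded, so we may differentiate the unbiasedness identity under the expectation. This gives $\mathrm{Cov}(L_t,T)=e^{-\psi(t)}(\mathbb E_0g-\mathbb E_tg)$, and so
$$
m(t)\{s(t)-1\}\,v_n\ge(\mathbb E_0g-\mathbb E_tg)^2 .
$$
By Lemma 1(iv) and (12), $\limsup_nv_n\le1$. Letting $n\to\infty$ and then $R\to\infty$ gives $\liminf_nm(t)\{s(t)-1\}\ge|t|^2$. The claim follows from (2) and Fatou's lemma. ∎

*Proof of Proposition 3(c).* Fix a positive integer-valued function $m(t)$ for which $|t|/m(t)$ and $m(t)/(1+|t|)$ are bounded. By (6), $s(t)\to s_\infty(t)=e^{|t|^2/m(t)}$. By Lemma 1, for large $n$,
$$
\pi(t)^2s(t)\le C\exp\{-\psi(t)-\psi(t-t/m)+\psi(-t/m)\}\le C'e^{-|t|}.
$$
Put $J_\infty=\int\varphi\sqrt{s_\infty}$ and $q_\infty=\varphi\sqrt{s_\infty}/J_\infty$. Use the proposal $q=(1-\eta)q_\infty+\eta q_0$, where $q_0\propto e^{-|t|/2}$ and $0<\eta<1$. Dominated convergence gives
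$$
\lim_n\mathbb EW^2=\int\frac{\varphi^2s_\infty}q\le\frac{J_\infty^2}{1-\eta}.
$$
Also, $\bar m\to\int mq_\infty$ as $\eta\to0$.

For (a), let $m(t)=m_0$ when $|t|\le R$, and $m(t)=\max(m_0,\lceil|t|\rceil)$ otherwise. As $R\to\infty$, dominated convergence gives $J_\infty^2\to(1-1/m_0)^{-d}$ and $\int mq_\infty\to m_0$.

For (b), let $m(t)=1+\lfloor c|t|\rfloor$. As $c\to\infty$, dominated convergence gives $c(J_\infty^2-1)\to\mu_d$ and $c^{-1}\int mq_\infty\to\mu_d$.

In each case a diagonal choice of the tuning parameters attains the lower bound. ∎

## E Proof of the minimax bounds

We first reduce the problem to a variational one, for fixed $n$. Define
$$
D(g)=\mathbb E_0g-\int\pi(t)\,\mathbb E_tg\,dt,\qquad\|g\|^2=\sup_t\mathrm{Var}_tg .
$$
On the finite-dimensional space of functions modulo constants, $D$ is a linear functional and $\|\cdot\|$ is a norm. By (5), as $g\to0$,
$$
\Omega^g/\Omega=1+D(g)+O(\|g\|_\infty^2). \tag{13}
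$$

**Lemma 2.** $\mathcal R_n=\max_{\|g\|\le1}D(g)^2$.

*Proof.* For the lower bound, fix $g$ with $\|g\|=1$. Consider the family $\epsilon g$ for $|\epsilon|\le c/(\|g\|_\infty\sqrt N)$, and put $\omega(\epsilon)=\Omega^{\epsilon g}/\Omega$. Let $\nu$ be a smooth prior density on this interval that vanishes at the endpoints and has finite information $I(\nu)$. The van Trees inequality (Gill and Levit 1995) states that every estimator of $\omega$ has Bayes mean squared error at least
$$
\frac{(\int\omega'\nu)^2}{\int I(\epsilon)\nu(\epsilon)\,d\epsilon+I(\nu)},
$$
where $I(\epsilon)$ is the Fisher information of the run.

The score is a sum of at most $N$ martingale differences, each with conditional variance at most $e^{2|\epsilon|\|g\|_\infty}$. Thus $I(\epsilon)\le N\{1+o(1)\}$, uniformly over methods. Rescaling a fixed prior gives $I(\nu)=O(N/c^2)$. Finally, $\omega=1+o(1)$ and $\omega'=D(g)+o(1)$ uniformly on the interval. Letting $N\to\infty$ and then $c\to\infty$ gives $\mathcal R_n\ge D(g)^2$.

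For the upper bound we use Elfving's argument. Let $\mathcal C$ be the convex hull of the functionals $g\mapsto\mathrm{Cov}_t(a,g)$, where $t\in\mathbb R^d$ and $\mathrm{Var}_ta\le1$. Its support function is $\|\cdot\|$. It contains a neighbourhood of zero, because $f(\cdot|\hat\theta)>0$.

If $\kappa>\max_{\|g\|\le1}|D(g)|$, then $D/\kappa$ lies in the interior of the closure of $\mathcal C$, and hence in $\mathcal C$. So there is a finite representation
$$
D(g)=\kappa\sum_iw_i\,\mathrm{Cov}_{t_i}(a_i,g),
$$
where the $w_i$ are probabilities, $\mathbb E_{t_i}a_i=0$ and $\mathbb E_{t_i}a_i^2\le1$.

For each of the $N$ calls, choose an index $i_l$ with these probabilities and draw $u_l$ at $t_{i_l}$. Put
$$
\widehat\Omega=\Omega\Big\{1+\frac\kappa N\sum_{l=1}^Na_{i_l}(u_l)\Big\}.
$$
This does not depend on the unknown $g$ except through the draws. Uniformly over $\|g\|_\infty\le c/\sqrt N$, its relative bias is $O(1/N)$, by (13). Its relative variance is at most $\{\kappa^2+o(1)\}/N$. Hence $\mathcal R_n\le\kappa^2$. ∎

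*Proof of Proposition 4, upper bound.* Let $g_n$ attain the maximum in Lemma 2, and put $F_n(t)=\mathbb E_tg_n-\mathbb E_0g_n$. Then $\mathcal R_n=(\int\pi_nF_n)^2$, and
$$
\nabla F_n(t)=\mathrm{Cov}_t(g_n,X),\qquad\Delta F_n(t)=\mathrm{Cov}_t(g_n,|X-\mathbb E_tX|^2).
$$
More generally, each derivative of $F_n$ is the covariance of $g_n$ with a polynomial in $X$, whose coefficients are polynomials in the moments of $X$. By Lemma 1(ii) and $\|g_n\|\le1$, the derivatives of orders one to three are bounded on compact sets, uniformly in large $n$. Every subsequence therefore has a further subsequence along which $F_n$ converges locally uniformly, with two derivatives, to some $F$ with $F(0)=0$.

For $a\in\mathbb R^d$ and $b\in\mathbb R$, we have $\mathrm{Var}(a\cdot\xi+b|\xi|^2)=|a|^2+2db^2$. Cauchy–Schwarz and Lemma 1(ii) thus give, for all $t$, $a$ and $b$,
$$
|a\cdot\nabla F(t)+b\,\Delta F(t)|\le(|a|^2+2db^2)^{1/2}. \tag{14}
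$$

Next we show that $\int\pi_nF_n\to\int\varphi F$. We have $\{\frac d{dr}F_n(rt)\}^2\le t^T\nabla^2\psi_n(rt)\,t$. Integrating over $r\in[0,1]$ gives
$$
F_n(t)^2\le t\cdot\{\nabla\psi_n(t)-\nabla\psi_n(0)\}.
$$
Integration by parts gives $\int e^{-\psi_n}\,t\cdot\nabla\psi_n=d\int e^{-\psi_n}$, and $\nabla\psi_n(0)\to0$. By Lemma 1, $\int\pi_nF_n^2$ is therefore bounded. The $\pi_n$ have uniformly exponential tails, so the required convergence follows.

Put $H(r)=\mathbb EF(\sqrt r\,\xi)$. By (14), $\nabla F$ and $\Delta F$ are bounded. Differentiation and Gaussian integration by parts give, for $r>0$,
$$
H'(r)=\frac1{2\sqrt r}\,\mathbb E[\xi\cdot\nabla F(\sqrt r\,\xi)]=\frac12\,\mathbb E\,\Delta F(\sqrt r\,\xi).
$$
Add $2r$ times the first expression to the second, and apply (14) and Jensen's inequality:
$$
(1+2r)|H'(r)|\le\mathbb E\big(r|\xi|^2+d/2\big)^{1/2}\le\{d(1+2r)/2\}^{1/2}.
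$$
Consequently,
$$
\Big|\int\varphi F\Big|=|H(1)|\le\sqrt{d/2}\int_0^1\frac{dr}{\sqrt{1+2r}}=(\sqrt3-1)\sqrt{d/2}.
$$
The square of the right side is $(2-\sqrt3)d$. ∎

*Proof of Proposition 4, lower bound.* Let $G\ge0$ be continuous, grow at most linearly, and tend to infinity with $|x|$. The function $\min(G,R)$ is constant outside a ball, and truncation does not increase variance. Apply Lemma 2 with $g=\min\{G(X),R\}$, use Lemma 1(iii) and (iv), and let $R\to\infty$. This gives
$$
\liminf_n\mathcal R_n\ge\frac{\{\mathbb EG(\sqrt2\,\xi)-\mathbb EG(\xi)\}^2}{\sup_t\mathrm{Var}\,G(t+\xi)}. \tag{15}
$$
With $G(x)=|x|$, (12) gives the bound $(\sqrt2-1)^2\mu_d^2$.

For the other bound, take $G(x)=(|x|^2-d/2)_+^{1/2}$. In what follows $C$ denotes absolute constants. Put $v=d/2+|t|^2$, and define $z$ by
$$
|t+\xi|^2-d/2=v(1+z).
$$
The variable $|t+\xi|^2$ has variance $2d+4|t|^2=4v$ and fourth cumulant $48(d+4|t|^2)\le192v$. Hence $\mathbb Ez=0$, $\mathbb Ez^2=4/v$ and $\mathbb E|z|^3\le Cv^{-3/2}$.

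For every real $z$,
$$
\{(1+z)_+^{1/2}-1\}^2\le z^2/4+|z|^3 .
$$
This is immediate for $z\ge0$ and for $z\le-1$. For $-1<z<0$, the left side is at most $z^2/(2-|z|)^2$, and convexity gives $(2-|z|)^{-2}\le(1+3|z|)/4$. It follows that, uniformly in $t$,
$$
\mathbb E\{G(t+\xi)-\sqrt v\}^2\le1+C/\sqrt d. \tag{16}
$$
This bounds the denominator of (15). It also shows that $|\mathbb EG(t+\xi)-\sqrt v|\le C$.

Taking $t=0$ gives $\mathbb EG(\xi)\le\sqrt{d/2}+C$. Now let $t$ be standard normal and independent of $\xi$. The function $\sqrt v$ is 1-Lipschitz in $t$ and has second moment $3d/2$. By (12) its mean is at least $\sqrt{3d/2-1}$, so $\mathbb EG(\sqrt2\,\xi)\ge\sqrt{3d/2}-C$.

Substituting in (15) gives
$$
\liminf_n\mathcal R_n\ge\frac{\{(\sqrt3-1)\sqrt{d/2}-C\}_+^2}{1+C/\sqrt d}\ge(2-\sqrt3)d-C'\sqrt d,
$$
with $C'$ an absolute constant. ∎
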